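# On Minimax Generalization Error of Polynomial Models with an Arbitrary Irrelevant Subtask

Claude

*Autonomous unpublished manuscript*

## Abstract

Relevant subtask learning supplements a small target data set with a larger one, of which only a fraction is representative. We ask how much this helps when the fraction is fixed and nothing is assumed about the remaining data. Our models are built on polynomials of fixed degree $k$ and bounded norm under the standard Gaussian measure in $d$ dimensions, so they have about $p=d^k$ parameters. With $m$ target and $n$ supplementary samples, the minimax generalization error of regression with Gaussian noise has order

$$\min\Big\{\frac pm,\; m^{-1/(k+1)}+\frac1{\log(2+n/p)}\Big\}.$$

Thus, when $n\gg p$, the number of target samples needed for a fixed small error does not grow with $p$. For densities with polynomial logarithm (even $k$) and bounded $\chi^2$-divergence from the Gaussian, this number has order $\sqrt p$, and we obtain the exact rate for $k=2$. For logistic classification it remains of order $p$ if at most half of the supplementary data are relevant. The main tool is a sharp Sudakov minoration for Gaussian chaos of every order.

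## 1 Introduction

High-dimensional models often have more parameters than the task-of-interest has samples. Databanks collected for other purposes may contain many samples from the right distribution, mixed with others and not marked. Relevant subtask learning (Kaski & Peltonen, 2007) tries to use them. Yamazaki and Kaski (n.d.) showed that this lowers the asymptotic generalization error, provided that the dimension is fixed and the irrelevant data also follow a correctly specified model. Neither condition fits the motivating situation, in which the dimension is large and little is known about the rest of the databank.

With arbitrary irrelevant data the problem is known as semi-verified learning (Charikar et al., 2017). The closest result is due to Chen et al. (2025). For a fixed relevant fraction, they estimate the mean of $N(\mu,I_d)$ to squared error $\varepsilon^2$ from $O(\varepsilon^{-4})$ target samples and at least $d^{O(\varepsilon^{-2})}$ supplementary samples. They bound the number of plausible means by Sudakov's minoration, which applies because the log-likelihood ratios are linear. For quadratic forms there is the minoration of Talagrand (1992), and a recent operator-norm version (Bednorz et al., 2026). We know of no published sharp counterpart in higher degree.

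In this paper we prove that counterpart, in a stronger form that only needs a hypothesis on small subfamilies. It gives the minimax error of polynomial regression in every degree, as a function of the dimension and both sample sizes. We then show that prediction, density estimation and classification behave very differently, although the fixed-dimensional theory treats them alike. In the bounded Gaussian polynomial models defined below, with abundant supplementary data of which at most half are relevant, they need target samples of order $1$, $\sqrt p$ and $p$, respectively.

## 2 Relevant Subtask Learning

We observe two independent i.i.d. data sets. The set $D_1$ contains $m$ samples from the target density $q_{01}$. The set $D_2$ contains $n$ samples from

$$q_2=c^*q_{01}+(1-c^*)q_{02},\qquad 0<c^*<1.$$

The irrelevant density $q_{02}$ is arbitrary and may depend on $q_{01}$.

Let $\gamma=N(0,I_d)$, let $\|\cdot\|$ be the norm of $L^2(\gamma)$, and let $\varphi$ be the standard normal density on the line. We assume $q_{01}=\pi_f$, where $f$ is a polynomial of degree at most $k$ and $\pi_f$ is one of the models in Table 1. Densities are taken relative to $\gamma$ in $x$, and to Lebesgue or counting measure in $y$.

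Table 1: Tasks and learning models

| task | $\pi_f$ | restriction |
|---|---|---|
| (T1) prediction | $\varphi(y-f(x))$, $y\in\mathbb R$ | $\Vert f\Vert\le1$ |
| (T2) density estimation | $e^{f(x)}$ | $k$ even, $E_\gamma e^f=1$, $E_\gamma e^{2f}\le2$ |
| (T3) classification | $1/(1+e^{-yf(x)})$, $y=\pm1$ | $\Vert f\Vert\le1$ |

For $k=2$, model (T2) consists of Gaussians with unknown mean and covariance. A log-density cannot have odd degree greater than one.

The supplementary task is informative because $q_2\ge c^*q_{01}$. All candidates compatible with $q_2$ therefore satisfy $\int\max_i\pi_{f_i}\le1/c^*$. In (T1) this restrains the values of the candidates on both sides. In (T2) it restrains them only from above. In (T3) with $c^*\le1/2$ it holds automatically.

## 3 Analysis of the Generalization Error

We measure performance by the minimax generalization error

$$G=\inf_{\hat\pi}\ \sup_{f,\,q_{02}}\ E_{D_1,D_2}\Big[\int\pi_f\log\frac{\pi_f}{\hat\pi}\Big].$$

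Put $p=d^k$ and

$$G_0=\min\Big\{1,\frac pm\Big\},\qquad \rho=m^{-1/(k+1)}+\frac1{\log(2+n/p)},\qquad \rho'=\rho+\Big(\frac{\sqrt p}{m}\Big)^{1/2}.$$

**Theorem 1** *Fix $k\ge1$ and $c^*\in(0,1)$. The following hold for all $d\ge k$, $m\ge1$ and $n\ge0$, with constants depending only on $k$ and $c^*$.*

*(a) In (T1), $G\asymp\min\{G_0,\rho\}$.*

*(b) In (T2), $\min\{G_0,\rho'\}\lesssim G\lesssim\min\{G_0,(\rho')^\kappa\}$, where $\kappa=\kappa(k)\in(0,1]$ and $\kappa(2)=1$.*

*(c) In (T3) with $c^*\le1/2$, $G\asymp G_0$.*

*The upper bounds are attained without knowledge of $c^*$.*

Here $G_0$ is the rate of single-task learning. Part (c) is the familiar label-flipping obstruction (Kearns & Li, 1993), included for comparison. A logarithmic term like the one in $\rho$ also occurs in linear regression with contaminated responses (Diakonikolas et al., 2026). The theorem immediately gives the following.

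**Corollary 1** *Under the assumptions of Theorem 1, $G\to0$ along a sequence of triples $(d,m,n)$ if and only if*

$$\max\{m/p,\ \min(n/p,\ m/p^\theta)\}\to\infty,$$

*where $\theta=0,\frac12,1$ in cases (a), (b), (c), respectively.*

The upper bounds rest on an entropy estimate. For a family $\mathcal F$ of polynomials, let $H(\varepsilon)$ be the logarithm of the least number of $L^2(\gamma)$-balls of radius $\varepsilon$ that cover it.

**Theorem 2** *Let $\mathcal F$ consist of polynomials of degree at most $k$ and norm at most one. Let $R\ge1$ and $N=\lceil e^R\rceil$. The constants below depend only on $k$.*

*(a) If $E_\gamma\max_if_i^2\le1$ for all $f_1,\dots,f_N\in\mathcal F$, then $H(CR^{-1/2})\le CR^k$.*

*(b) If $k$ is even and $E_\gamma(\max_if_i)_+^2\le1$ for all $f_1,\dots,f_N\in\mathcal F$, then $H(CR^{-\kappa/2})\le CRd^{k/2}$, where $\kappa=\kappa(k)\in(0,1]$ and $\kappa(2)=1$.*

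**Corollary 2** *Every finite family of polynomials of degree at most $k$, in any dimension, satisfies*

$$\varepsilon\,H(\varepsilon)^{1/(2k)}\le C_k\,E_\gamma\max_{f\in\mathcal F}|f|\qquad(\varepsilon>0).$$

*The exponent $1/(2k)$ cannot be increased.*

The cases $k=1$ and $k=2$ of Corollary 2 are the minorations of Sudakov and of Talagrand (1992). Theorem 2(a) inspects subfamilies of size $e^R$, far below the covering number $e^{CR^k}$. This is what gives the sharp dependence on $n$.

### 3.1 Preliminaries

The positive constants $c,C$ depend only on $k$, and in Sections 3.5 and 3.6 also on $c^*$. We use Gaussian concentration, hypercontractivity, and the Hanson–Wright and Fano inequalities in their standard forms. We also use the following results; for the first two see Ledoux and Talagrand (1991) and Vershynin (2018).

- **Sudakov and dual Sudakov.** If $M$ vectors are $t$-separated and $g$ is standard Gaussian, then $E\max_i\langle v_i,g\rangle\ge ct\sqrt{\log M}$. For any norm $\|\cdot\|_*$, the Euclidean unit ball is covered by $\exp(C(E\|g\|_*/t)^2)$ balls of $\|\cdot\|_*$-radius $t$.
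- **VC inequality.** On a class of VC dimension $v$, the empirical measure of $n$ samples has expected uniform error at most $C\sqrt{v/n}$.
- **Carbery and Wright (2001).** A nonzero polynomial $F$ of degree at most $k$ with values in a normed space satisfies $\gamma\{\|F\|_*\le t(E\|F\|_*^2)^{1/2}\}\le Ct^{1/k}$.
- **Birgé (2006).** Let $h^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. Suppose that each model $S_l$ has, for every $t>0$, a $t$-net with at most $e^{v_lx^2}$ points in any $h$-ball of radius $xt$, $x\ge2$, where $v_l\ge1$. If $\sum_le^{-w_l}\le1$, some estimator based on $m$ samples from $q$ satisfies $Eh^2(q,\hat q)\le C\inf_l\{h^2(q,S_l)+(v_l+w_l)/m\}$.

**Lemma 1** *In all three models $\|f\|\le C$, and*

$$c\|f-f'\|^2\le h^2(\pi_f,\pi_{f'})\le \mathrm{KL}(\pi_f\Vert\pi_{f'})\le C\|f-f'\|^2.$$

*Proof.* For suitable $C$ we have $\gamma\{|f|\le C\}\ge1/16$. In (T1) and (T3) this is Markov's inequality. In (T2), the Paley–Zygmund inequality gives $\gamma\{e^f\ge1/2\}\ge1/8$, while $\gamma\{e^f>16\}\le1/16$. Carbery–Wright now gives $\|f\|\le C$.

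Where $|f|\le C$, the contribution of $x$ to $h^2$ is at least $c\min\{1,(f-f')^2\}$. Also $|f-f'|\ge c\|f-f'\|$ outside a set of measure $1/32$. This proves the first inequality, and the second is standard. The third is immediate in (T1) and (T3). In (T2), use

$$\mathrm{KL}\le E(e^f-e^{f'})(f-f')\le E(e^f+e^{f'})(f-f')^2,$$

followed by Cauchy–Schwarz and hypercontractivity. ∎

We shall work with tensors $\Theta\in(\mathbb R^d)^{\otimes j}$, $1\le j\le k$. The Euclidean norm of vectors, matrices and tensors is $|\cdot|$. Let $g^1,\dots,g^j$ be independent standard Gaussian vectors. We write $\Theta(g^A)$ for the contraction of $\Theta$ with $g^l$ in the modes $l\in A$, and $\Theta(g)$ for the full contraction. Then

$$E|\Theta(g^A)|^2=|\Theta|^2,\qquad E|\Theta(g^A)|^4\le3^j|\Theta|^4.\tag{1}$$

A *flattening* is the matrix obtained by splitting the modes into two nonempty groups. Let $|\Theta|_r$ be the maximum, over flattenings, of the Euclidean norm of the $r$ largest singular values. For $j=1$ set $|\Theta|_r=0$.

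For a finitely supported random tensor, define

$$Q_b(\Theta)=\min_{\#\mathcal C\le e^b}E\,\mathrm{dist}^2(\Theta,\mathcal C).$$

We call $\mathcal C$ a codebook. Two properties are immediate.

- **(Q1)** If $\Theta$ is uniform on a $t$-separated set with at least $2e^b$ points, then $Q_b(\Theta)\ge t^2/8$.
- **(Q2)** Let $\hat\Theta$ be the conditional mean of $\Theta$ on the cells of an optimal codebook. Then $E|\Theta-\hat\Theta|^2=Q_b(\Theta)$ and $Q_{b+b'}(\Theta)\le Q_{b'}(\Theta-\hat\Theta)$.

### 3.2 Tensors with a two-sided bound

We separate tensors with a substantial low-rank part from those without one, in the spirit of regularity lemmas for polynomials (De & Servedio, 2014). A low-rank part can be located from a few random slices, as in randomized matrix approximation (Halko et al., 2011).

**Lemma 2** *Let $\Theta$ be a finitely supported random tensor of order $j\ge2$. Suppose that $E_gQ_b(\Theta(g^A))\le\xi$ for each nonempty proper set of modes $A$, where $Q_b$ is computed with $g^A$ fixed. For integers $r,\ell\ge1$ there is a union $\mathcal L$ of at most $2^je^{2\ell b}$ subspaces, each of dimension at most $\ell^2$, such that*

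$$\mathrm{dist}(\Theta,\mathcal L)\le(|\Theta|^2-|\Theta|_r^2)^{1/2}+Z,\qquad EZ^2\le C\Big(\frac r\ell E|\Theta|^2+\xi\Big).$$

*Proof.* Fix a flattening and regard $\Theta$ as a matrix. Let $P$ project onto its top $r$ right singular vectors. Let $z$ be the tensor product of the Gaussian vectors in the column modes, and let $\Gamma$ have $\ell$ independent columns distributed as $z/\sqrt\ell$.

Quantizing the columns of $\Theta\Gamma$ gives a matrix $Y$ with $E|Y-\Theta\Gamma|^2\le\xi$. Given $\Gamma$, it takes at most $e^{\ell b}$ values. For any matrix $X$ determined by $\Theta$, independence of the columns and (1) give

$$E_\Gamma|X(\Gamma\Gamma^T-I)P|^2\le\ell^{-1}E_z|Xz|^2|Pz|^2\le Cr|X|^2/\ell.\tag{2}$$

Within the range of $P$, let $P'$ be the spectral projection of $P\Gamma\Gamma^TP$ for eigenvalues at most $2$. Then $\|\Gamma^TP'\|_{op}\le\sqrt2$ and $|\Theta(P-P')|\le|\Theta P(\Gamma\Gamma^T-I)P|$. We have

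$$\Theta P-Y\Gamma^TP'=\Theta(P-P')-\Theta(\Gamma\Gamma^T-I)P'+(\Theta\Gamma-Y)\Gamma^TP'.$$

By (2), projecting the columns of $\Theta P$ onto the column space $U$ of $Y$ therefore causes mean square error at most $C(rE|\Theta|^2/\ell+\xi)$.

The transposed argument gives a space $U'$ for the rows. The distance from $\Theta P$ to $U\otimes U'$ is at most the sum of the two projection errors. Let $Z$ be the sum of these errors over all flattenings, and fix the Gaussian matrices so that $E_\Theta Z^2$ is at most its mean. For the best flattening $|\Theta-\Theta P|^2=|\Theta|^2-|\Theta|_r^2$, which proves the lemma. ∎

Tensors without a low-rank part obey the ordinary Sudakov bound.

**Lemma 3** *There are $\eta\in(0,1/2)$ and $C_0$ with the following property. Let $r\ge C_0\log(M+1)$. Suppose that nonzero tensors $\Theta_1,\dots,\Theta_M$ of order $j$ satisfy*

$$|\Theta_i|_r\le\eta|\Theta_i|,\qquad|\Theta_i-\Theta_{i'}|\ge\tfrac12\max(|\Theta_i|,|\Theta_{i'}|)\quad(i\ne i').$$

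*Then $E\max_i\Theta_i(g)^2\ge c\log(M+1)\min_i|\Theta_i|^2$.*

*Proof.* For $j=1$ this is Sudakov's minoration, and for $M\le3$ it follows from (1). Assume $j\ge2$ and $M\ge4$.

*Step 1: contraction keeps the low-rank part small.* We claim that contracting one mode of a tensor $X$ gives a tensor $X'$ with

$$E|X'|_r^2\le C|X|\,|X|_r.\tag{3}$$

Write a flattening of $X'$ as $\sum_lg_lX_l$, with scalar Gaussians $g_l$. The matrices $\sum X_lX_l^T$ and $\sum X_l^TX_l$ are Gram matrices of flattenings of $X$. Project out their top $r$ eigendirections, on the left and right respectively, to obtain matrices $Y_l$. Then $\sum|X_l-Y_l|^2\le2|X|_r^2$. Both $\sum Y_lY_l^T$ and $\sum Y_l^TY_l$ have operator norm at most $|X|_r^2/r$. For $Y=\sum g_lY_l$, Wick's formula and Cauchy–Schwarz give

$$E\,\mathrm{tr}(YY^T)^2\le\Big|\sum Y_lY_l^T\Big|^2+2\Big|\sum Y_l^TY_l\Big|^2\le3|X|^2|X|_r^2/r.$$

The top $r$ squared singular values of $Y$ sum to at most $(r\,\mathrm{tr}(YY^T)^2)^{1/2}$. Summing over flattenings proves (3).

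Let $\Theta$ be one of the $\Theta_i$, and let $\Theta^{(l)}$ be its contraction in modes $l+1,\dots,j$. Iterating (3) with Cauchy–Schwarz shows that $E|\Theta^{(l)}|_r^2\le\eta'^2|\Theta|^2$ for all $l$, where $\eta'\to0$ as $\eta\to0$.

*Step 2: clipping.* Put $\alpha=|\Theta|/\sqrt r$. For a tensor $X$ of order $l\ge2$, consider the flattening that separates mode $l$ from the others. Let $T(X)$ replace each of its singular values $\sigma$ by $\min(\sigma,\alpha)$. The map $T$ is a Euclidean projection onto a convex set, so it is 1-Lipschitz. Moreover,

$$|T(X)-X|^2\le|X|_r^2+|X|^2|X|_r/|\Theta|.\tag{4}$$

Indeed, either fewer than $r$ singular values exceed $\alpha$, or $|X|_r\ge|\Theta|$.

Define $X^{(j)}=\Theta$, $X^{(l-1)}=T(X^{(l)})(g^l)$ and $\Phi=X^{(1)}$. Gaussian contraction is an isometry into $L^2$, so

$$\|\Phi-\Theta^{(1)}\|_{L^2}\le\sum_{l=2}^j\|T(\Theta^{(l)})-\Theta^{(l)}\|_{L^2}.$$

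By (1), (4) and Step 1, this is at most $|\Theta|/200$ for small $\eta$.

*Step 3: concentration.* Fix $i\ne i'$. Put $u=\max(|\Theta_i|,|\Theta_{i'}|)$ and $S=|\Phi_i-\Phi_{i'}|$. Then $\|S\|_{L^2}\ge0.49u$.

Reveal $g^j,\dots,g^2$ in this order. Given the earlier vectors, $X^{(l-1)}$ is $\alpha$-Lipschitz in $g^l$. The map $X^{(l-1)}\mapsto\Phi$ is 1-Lipschitz into $L^2$ of the later vectors. Hence each increment of the Doob martingale of $S$ is a $2u/\sqrt r$-Lipschitz function of the new Gaussian vector. It follows that $S-ES$ is sub-Gaussian with variance proxy $4ju^2/r$. For large $C_0$ we get $ES\ge0.4u$ and $\Pr(S<u/4)\le e^{-cr}\le1/(4M^2)$.

By Step 2 and Markov's inequality, with probability at least $3/4$ at least half of the indices satisfy $|\Phi_i-\Theta_i^{(1)}|\le|\Theta_i|/16$. Thus, with probability at least $1/2$, at least $M/2$ of the vectors $\Theta_i^{(1)}$ are $\frac18\min_i|\Theta_i|$-separated. Apply Sudakov's minoration in $g^1$. ∎

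For a finitely supported random tensor put $W_R(\Theta)=E\max_{i\le N}\Theta_i(g)^2$, where $N=\lceil e^R\rceil$ and the $\Theta_i$ are independent copies, independent of $g$.

**Proposition 1** *If $\Theta$ has order $j$ and $R\ge1$, then $Q_{CR^j}(\Theta)\le CW_R(\Theta)/R$.*

*Proof.* We use induction on $j$. Write $W=W_R(\Theta)$ and assume $W>0$. We first prove

$$Q_{CR^j}(\Theta)\le(1-\eta^2/2)E|\Theta|^2+CW/R.\tag{5}$$

Set $r=\lceil C_0\log(N+1)\rceil$, and call $\Theta$ *flat* if $|\Theta|_r\le\eta|\Theta|$. Our codebook will be the union of those for the following three cases.

*Flat tensors.* Call $i\le N$ *isolated* if $\Theta_i$ is flat and nonzero and $|\Theta_i-\Theta_{i'}|>|\Theta_i|/2$ for all $i'\ne i$. By Lemma 3, the $M$-th largest squared norm among isolated tensors is at most $CE_g\max_i\Theta_i(g)^2/\log(M+1)$. Summing over $M$ and using exchangeability gives

$$E\big[|\Theta_1|^2;\ 1\text{ is isolated}\big]\le CW/R.$$

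Hence some realization $\mathcal C$ of $\{0,\Theta_2,\dots,\Theta_N\}$ satisfies

$$E[\mathrm{dist}^2(\Theta,\mathcal C);\ \text{flat}]\le\tfrac14E[|\Theta|^2;\ \text{flat}]+CW/R.$$

For $j=1$ every tensor is flat, and (5) follows.

*Large tensors.* Since $E\max_i|\Theta_i|^2\le W$, the event $\max_{i\ge2}|\Theta_i|^2\le2W$ has probability at least $1/2$. Considering the disjoint events on which exactly one squared norm exceeds $2W$, we get $E[|\Theta|^2;|\Theta|^2>2W]\le2W/N$. The codeword $0$ suffices for these tensors.

*The remaining tensors.* Let $j\ge2$. Since $E_gW_R(\Theta(g^A))=W$, induction lets us apply Lemma 2 with $b=CR^{j-1}$ and $\xi=CW/R$. Take $\ell=\lceil r/\delta^2\rceil$ for a small constant $\delta$.

In each subspace, nets on dyadic shells approximate every $x$ with $|x|^2\le2W$ within $\delta|x|+\sqrt{W/R}$. They use at most $C\log(2R)(C/\delta)^{\ell^2}$ points. Because $j\ge2$, the total number of points is at most $\exp(C_\delta R^j)$. A tensor that is neither flat nor large is approximated within

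$$(\sqrt{1-\eta^2}+\delta)|\Theta|+Z+\sqrt{W/R},\qquad EZ^2\le C\delta^2E|\Theta|^2+CW/R.$$

Square this bound using $(x+y)^2\le(1+\delta)x^2+(1+\delta^{-1})y^2$, and add the three cases. The total error is at most $(1-\eta^2+C\delta)E|\Theta|^2+C_\delta W/R$. This proves (5).

Now apply (5) to the residual in (Q2). Jensen's inequality gives $W_R(\Theta-\hat\Theta)\le4W_R(\Theta)$. Thus, for $1\le R'\le R$ and $b\ge0$,

$$Q_{b+CR'^j}(\Theta)\le(1-\eta^2/2)Q_b(\Theta)+CW/R'.$$

Start from $Q_0(\Theta)\le W$. Let $R'$ run through a geometric sequence of ratio $\Lambda=1+\eta^2/2$, beginning in $[1,\Lambda)$ and ending at $R$. Since $\Lambda(1-\eta^2/2)<1$, the product of $R'$ and the current error stays below $CW$. The costs $CR'^j$ sum to $O(R^j)$. ∎

### 3.3 Tensors with a one-sided bound

Let $k$ be even and $s=k/2$. A *penalty* is a sum $\Pi=\sum_{\#B\le s}\Pi_B$, where $\Pi_B\ge0$ depends only on the vectors $g^l$ with $l\in B$. For independent copies of a finitely supported random pair $(\Theta,\Pi)$, put

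$$V_N=E\max_{i\le N}\big(|\Theta_i(g)|-\Pi_i\big)_+^2+E\Pi^2.$$

**Proposition 2** *For each order $j$ there is $a=a(j,s)\ge1$ with the following property. If $K\ge2$, $N\ge\exp(K^a)$, $|\Theta|\le K$ and $V_N\le K$, then $Q_{K^ad^s}(\Theta)\le1/K$.*

*Proof.* For $j\le s$ use a net of the whole ball. For $j>s$ we use induction. It suffices to show, for some $a$, that the further assumption $E|\Theta|^2\ge1/K$ implies

$$Q_{K^ad^s}(\Theta)\le E|\Theta|^2-K^{-a}.\tag{6}$$

Indeed, give the residual in (Q2) the penalty $\Pi+\hat\Pi$, where $\hat\Pi$ is the conditional mean on the same cells. By convexity this pair satisfies the hypotheses with $4K$ in place of $K$. Polynomially many applications of (6) then prove the proposition with a larger $a$.

Put $\beta=1/(16K^3)$, $\tau=K^{a_1}$, $\alpha=K^{-a_2}$ and $N_0=\lceil\exp(K^{a_2})\rceil$. The constants $a_1,a_2,a_3,a$ are chosen sufficiently large in this order. Note that $\Pr(|\Theta|^2\ge1/(2K))\ge8\beta$.

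*Case 1: $\Pr(|\Theta|_1>\alpha)\ge\beta$.* Let $K'$ be a large power of $K$. Fixing $g^A$ turns $(\Theta,\Pi)$ into a pair of lower order, whose $V_N$ exceeds $K'$ with probability at most $K/K'$. Replace the slice $\Theta(g^A)$ by zero for these $g^A$, and also whenever its norm exceeds $K'$. By (1), the mean square change is at most $CK^2(K/K')^{1/2}$.

Induction for the other $g^A$, with parameter $K'$, gives the hypothesis of Lemma 2 with $\xi=K^{-2a_3}$ and $b=K^{O(1)}d^s$. Apply that lemma with $r=1$ and $\ell=\lceil K^{2a_3+2}\rceil$. In each subspace take a $K^{-a_3}$-net of the ball of radius $K$. The resulting error is at most $E|\Theta|^2-\beta\alpha^2+CK^{1-a_3}$, which gives (6).

*Case 2: $\Pr(\max_{2\le i\le N_0}|\langle\Theta_1,\Theta_i\rangle|>\alpha)\ge\beta$.* Some realization of the codebook $\{0,\pm\alpha K^{-2}\Theta_i:2\le i\le N_0\}$ has error at most $E|\Theta|^2-\beta\alpha^2/K^2$. Again (6) follows.

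*One of these cases must hold.* Suppose not. Let $J$ be the set of $i\le N_0$ for which

$$|\Theta_i|^2\ge\frac1{2K},\qquad|\Theta_i|_1\le\alpha,\qquad\max_{i'\ne i}|\langle\Theta_i,\Theta_{i'}\rangle|\le\alpha,\qquad E_g\Pi_i^2\le\frac K\beta.$$

Then $E\#J\ge5\beta N_0$, so $\Pr(\#J\ge\beta N_0)\ge4\beta$. Put $Y=\max_{i\le N_0}(|\Theta_i(g)|-\Pi_i)_+$. We can fix a realization with $\#J\ge\beta N_0$ and $E_gY^2\le K/\beta$.

We now change the law of $g$. Draw $i$ uniformly from $J$, and draw $y=(g^2,\dots,g^j)$ as before. Then draw $g^1\sim N(v_i(y),I)$, where

$$v_i(y)=\tau\,\Theta_i(y)\,\mathbf 1\{|\Theta_i(y)|^2\le2\cdot3^j|\Theta_i|^2\}.$$

By (1), the new expectation satisfies $\tilde E\Theta_i(g)\ge\tau/(4K)$.

We claim that the following laws have densities with second moment at most $5$ under the standard Gaussian measure: the law of $g$, and the conditional law given $i$ of $g$ with any one vector deleted. Deleting $g^1$ leaves the Gaussian law itself. Each other second moment equals

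$$E\exp\langle v_i(y),v_{i'}(y')\rangle.\tag{7}$$

For the law of $g$, the indices $i,i'$ are independent and $y'=y$. For deletion of $g^l$, we have $i'=i$, and $y'$ is $y$ with $g^l$ resampled.

The exponent in (7) is at most $\lambda=2\cdot3^j\tau^2K^2$. For the law of $g$, the event $i=i'$ has probability at most $1/(\beta N_0)\le e^{-\lambda}$, so it contributes at most $1$.

In all other cases consider $U=\langle\Theta_i(y),\Theta_{i'}(y')\rangle$. Expand each shared factor $g^l(g^l)^T$ as $I+(g^l(g^l)^T-I)$. The coefficients in this expansion are contractions of $\Theta_i$ with $\Theta_{i'}$ over sets of modes containing mode $1$. A contraction over a proper set has norm at most $\alpha K$. The full contraction occurs only when $i\ne i'$, and has absolute value at most $\alpha$. Hence $\|U\|_{L^2}\le C\alpha K$. Hypercontractivity gives

$$\Pr(\tau^2|U|>1)\le(C\lambda^j\tau^2\alpha K)^\lambda\le e^{-\lambda}.$$

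Thus (7) is at most $e+2<5$, as claimed.

Since $s<j$, each term of $\Pi_i$ omits some vector. Cauchy–Schwarz now yields

$$\frac\tau{4K}\le\tilde EY+\tilde E\Pi_i\le(1+2^j)\sqrt{5K/\beta}.$$

This is false for large $a_1$. ∎

### 3.4 Proof of Theorem 2

The Hermite expansion gives $\|f\|^2=\sum_{j=0}^k|E\nabla^jf|^2/j!$. The constant term is covered by a grid. It therefore suffices to cover the tensors $\Theta_f=E\nabla^jf$ separately for each $1\le j\le k$.

For $t$ in the unit ball of $\mathbb R^j$ and an independent $z\sim\gamma$, define

$$F_f(t)=E_zf\Big(\sum_lt_lg^l+\sqrt{1-|t|^2}\,z\Big).$$

This operation sends the Hermite generating function $e^{\langle v,x\rangle-|v|^2/2}$ to $\prod_le^{t_l\langle v,g^l\rangle-t_l^2|v|^2/2}$. Consequently:

- $F_f$ is a polynomial in $t$ of degree at most $k$;
- the coefficient of a monomial involves only those $g^l$ for which $t_l$ occurs in it;
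- the coefficient of $t_1\cdots t_j$ is $\Theta_f(g)$.

By interpolation, every coefficient is a fixed linear combination of the values of $F_f$ on a finite set $\mathcal T$ depending only on $j,k$. Take $\mathcal T$ invariant under coordinate sign changes. By Jensen's inequality, each family $\{F_f(t):f\in\mathcal F\}$ inherits the hypotheses of the theorem.

*Part (a).* For every finitely supported random $f\in\mathcal F$ we obtain $W_R(\Theta_f)\le C$. By Proposition 1 and (Q1), a $CR^{-1/2}$-separated set of tensors $\Theta_f$ has fewer than $2e^{CR^j}$ elements. A maximal separated set is a cover.

*Part (b), general $k$.* Let $Y=\max_{i\le N}\max_{t\in\mathcal T}F_{f_i}(t)_+$, so that $EY^2\le C$. Then

$$|\Theta_{f_i}(g)|\le C\sum_{t\in\mathcal T}|F_{f_i}(t)|\le C\sum_{t\in\mathcal T}\big(2Y-F_{f_i}(t)\big).$$

In $\sum_{t\in\mathcal T}F_f(t)$, only monomials with all exponents even survive. Their coefficients involve at most $k/2$ Gaussian vectors and have $L^2$-norm at most $C$. A constant multiple of the sum of their absolute values is therefore a penalty $\Pi_f$ with $V_N\le C$. Apply Proposition 2 with $K=R^{1/a}$, and then (Q1). If this $K$ is too small for the hypotheses, $R$ is bounded and the assertion is trivial. We obtain (b) with $\kappa=1/\max_ja(j,k/2)$.

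*Part (b), $k=2$.* Write $f=x^TAx-\mathrm{tr}A+\langle b,x\rangle+Ef$. Let $\sqrt{C_1/R}\le\varepsilon\le1$, with $C_1$ chosen last, and put $R'=C_1/\varepsilon^2$. We show that the part of $\mathcal F$ in any ball of radius $\varepsilon$ is covered by $e^{CdR'}$ balls of radius $\varepsilon/2$. Summing over dyadic scales then gives $\kappa=1$.

Let $\alpha=\varepsilon/(C_2\sqrt{R'})$, with $C_2$ large. By dual Sudakov, the ball splits into $e^{CdR'}$ pieces within which the matrices differ by at most $\alpha$ in operator norm and the means by at most $\varepsilon/4$. Suppose that one piece contains $\lceil e^{R'}\rceil$ members $f_i$ of $\mathcal F$ that are $\varepsilon/2$-separated.

Let $u_i=f_i-f_1$ have coefficients $A_i,b_i$. Write $x=\sqrt{1-t^2}\,y+tg$, with independent $y,g\sim\gamma$ and $0<t\le1/2$. Then

$$u_i(x)=E[u_i\mid y]+t\langle v_i,g\rangle+t^2(g^TA_ig-\mathrm{tr}A_i),\qquad v_i=2\sqrt{1-t^2}A_iy+b_i.$$

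Each $|v_i-v_{i'}|$ is $2\alpha$-Lipschitz in $y$, with mean square at least $3\varepsilon^2/16$. By concentration and Markov's inequality, with probability at least $1/2$ all the $v_i$ are $\varepsilon/4$-separated and at least half of the indices satisfy $|E[u_i\mid y]|\le6\varepsilon$. On this event, Sudakov and Hanson–Wright give

$$E_g\max_iu_i\ge ct\varepsilon\sqrt{R'}-Ct^2(\varepsilon\sqrt{R'}+\alpha R')-6\varepsilon\ge c'\sqrt{C_1}-6$$

for a small constant $t$. However, $\max_iu_i\ge u_1=0$ everywhere, and $E\max_iu_i\le2$ by hypothesis. This is a contradiction for large $C_1$. ∎

*Proof of Corollary 2.* By Carbery–Wright, $(E\max f^2)^{1/2}\le CE\max|f|$. Normalize the left side to one. For $\varepsilon\ge1$ we have $H(\varepsilon)=0$. Otherwise apply Theorem 2(a) with $R=(C/\varepsilon)^2$. For sharpness, the first packing in Section 3.6 with $\varepsilon=L^{-1/2}$ has $E\max|u|\le C$ and $H(c\varepsilon)\ge cL^k$. ∎

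### 3.5 Proof of the upper bounds in Theorem 1

We first extract a list of candidates from $D_2$. As in Chen et al. (2025), we partition the sample space according to which candidate has the largest density. Take

$$R=\min\{m^{1/(k+1)},\tfrac18\log(n/p)\}\ \text{ in (T1)},\qquad R=\min\{(m/\sqrt p)^{1/2},\tfrac18\log(n/p)\}\ \text{ in (T2)}.$$

If $R<1$, or in (T3), only the bound $G\lesssim G_0$ is needed and we use no list. Otherwise put $N=\lceil e^R\rceil$.

Let $\mathcal A$ consist of intersections of at most $N$ sets of the form $\{\pi_f\ge\pi_{f'}\}$ or $\{\pi_f>\pi_{f'}\}$. Each such set is determined by the signs of $f-f'$ and, in (T1), of $2y-f-f'$. Hence $\mathcal A$ has VC dimension at most $CpN^2$.

Let $\hat q_2$ be the empirical measure of $D_2$. Call a parameter $f$ of the model *admissible* if

$$c^*\pi_f(A)\le\hat q_2(A)+1/N\qquad\text{for all }A\in\mathcal A.$$

By the VC inequality, the true parameter is admissible except with probability $CN^2\sqrt{p/n}\le C/R$. Given admissible $f_1,\dots,f_N$, sum the defining inequalities over the regions where each density is largest, breaking ties by index. This gives

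$$\int\max_i\pi_{f_i}\le2/c^*.\tag{8}$$

In (T2), (8) implies $E(\max_if_i)_+^2\le2/c^*$.

In (T1), we claim that (8) implies $E\max_if_i^2\le C$. Put $Y_l=\max_{i\le l}|f_i|$. Then $\|Y_1\|\le1$ and $\|Y_{l+1}\|\le\|Y_l\|+1$. By Carbery–Wright and Markov's inequality, there is a constant $\Lambda\ge2$ such that $\|Y_l\|/\Lambda\le Y_l\le\Lambda\|Y_l\|$ with probability at least $1/2$.

For each integer $t\ge1$ with $\Lambda^{4t}\le\|Y_N\|$, some $\|Y_l\|$ lies in $[\Lambda^{4t},2\Lambda^{4t}]$. So, with probability at least $1/2$, some $|f_i(x)|$ lies in $[\Lambda^{4t-1},\Lambda^{4t+2}]$. These intervals are more than $2$ apart. Each one that is hit contributes at least $1/2$ to $\int\max_i\varphi(y-f_i(x))\,dy$. By (8) there are at most $8/c^*$ such integers $t$, which proves the claim.

After rescaling, Theorem 2 applies to the admissible set. It gives a list $S$ in the model that approximates each admissible $f$ with

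- squared error $C/R$ and $\log\#S\le CR^k$ in (T1);
- squared error $CR^{-\kappa}$ and $\log\#S\le CR\sqrt p$ in (T2).

Construct such a list $S_l$ with $2^{-l}$ in place of $c^*$, for every $l\ge1$. Let $S_0$ be the whole model. Conditionally on $D_2$, apply Birgé's theorem to $D_1$ with $w_l=l+1$. We may take $v_l=1+\log\#S_l$ for $l\ge1$, and $v_0=Cp$ by Lemma 1 and a volume argument. Replace the estimator by a nearly closest member of the model. By Lemma 1, its Kullback–Leibler loss is then bounded and comparable to $h^2$.

The choice $l=0$ gives $G\lesssim G_0$. The first $l$ with $2^{-l}\le c^*$ gives $G\lesssim R^{-1}+R^k/m\lesssim\rho$ in (T1), and $G\lesssim R^{-\kappa}+R\sqrt p/m\lesssim(\rho')^\kappa$ in (T2). ∎

### 3.6 Proof of the lower bounds in Theorem 1

Suppose that $M\ge2$ parameters have mutual distances between $c\varepsilon$ and $C\varepsilon$. For a reference density $q_0$ put

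$$\Delta=\max_f\int\pi_f\log_+(c^*\pi_f/q_0).$$

For each $f$, choose $q_{02}$ proportional to $(q_0-c^*\pi_f)_+$. This function has integral at least $1-c^*$, so $q_2\le\max(q_0,c^*\pi_f)$. It follows that $\mathrm{KL}(q_2\Vert q_0)\le\Delta$. Lemma 1 and Fano's inequality, with Pinsker's inequality for bounded $M$, give

$$m\varepsilon^2+n\Delta\le c\log M\quad\Longrightarrow\quad G\gtrsim\varepsilon^2.\tag{9}$$

We also use the greedy packing bound: a subset of $\{\pm1\}^v$ of density at least $3/4$ contains at least $\max(2,e^{cv})$ points at mutual Hamming distance at least $v/8$.

*First packing.* For an integer $1\le L\le d/k$, take disjoint blocks $x^1,\dots,x^k$ of $L$ coordinates. Put $\nu=(\sum_l|x^l|^2/(kL))^{1/2}$. Let $\Theta$ have independent symmetric entries $\pm L^{-k/2}$. By Hoeffding's inequality and a net on each sphere, with probability at least $3/4$,

$$|\Theta(x^1,\dots,x^k)|\le CL^{-(k-1)/2}\prod_l|x^l|\qquad\text{for all }x.$$

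We thus obtain $M$ polynomials $u=\varepsilon\Theta(x^1,\dots,x^k)$, with $\log M\ge cL^k$ and mutual distances of order $\varepsilon$. Each satisfies $|u|\le C_3\varepsilon\sqrt L\,\nu^k$ and is $C\varepsilon$-Lipschitz on $\{\nu\le2\}$. Also $\gamma\{\nu>2\}\le e^{-L/2}$.

In (T3) take $f=u$ and $q_0=1/2$. Then $\Delta=0$ because $c^*\le1/2$. The choice $L=\lfloor d/k\rfloor$, $\varepsilon^2=cG_0$ proves (c).

In the other two models we show that, for $\varepsilon\le c$,

$$\Delta=0\ \text{ if }\varepsilon^2L\le c,\qquad\Delta\le Ce^{-c/\varepsilon^2}\ \text{ always}.\tag{10}$$

In (T1) take $f=u$, and let $q_0$ be proportional to $\max_{|t|\le\tau(1+\nu^k)}\varphi(y-t)$. For a small constant $\tau$ the normalizing constant is at most $1/c^*$. Then $q_0\ge c^*\pi_0$ everywhere, and $q_0\ge c^*\pi_u$ wherever $|u|\le\tau(1+\nu^k)$. If $C_3\varepsilon\sqrt L\le\tau$, this gives $\Delta=0$. Otherwise $L\ge c/\varepsilon^2$, and concentration gives $\gamma\{|u|>\tau\}\le Ce^{-c/\varepsilon^2}$. Since $\log(\pi_u/\pi_0)$ has bounded second moment under $\pi_u$, Cauchy–Schwarz proves (10).

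In (T2) take $q_0=1$ and

$$w=u-2C_3\varepsilon\sqrt L\,(\nu^k-1),\qquad f=w-\log Ee^w.$$

Here $w$ is a polynomial because $k$ is even. It satisfies $\|w\|\le C\varepsilon$ and $w\le2C_3\varepsilon\sqrt L$. It is $C\varepsilon$-Lipschitz on $\{\nu\le2\}$ and nonpositive outside. Concentration for a Lipschitz extension gives $\gamma\{w>t\}\le Ce^{-ct^2/\varepsilon^2}$ for $t>0$. Hence $\log Ee^w=O(\varepsilon)$ and $Ee^{2f}\le2$, the mutual distances remain of order $\varepsilon$, and (10) holds.

Now apply (9) and (10) twice, with

$$L=\min\{\lfloor d/k\rfloor,\lfloor m^{1/(k+1)}\rfloor\},\qquad\varepsilon^2=c'L^k/m,$$

and with

$$L=\lfloor d/k\rfloor,\qquad\varepsilon^2=c'\min\{p/m,\ 1/\log(2+n/p)\}.$$

For a small constant $c'$, the first choice has $\Delta=0$. The second has $n\Delta\le Cp(2+n/p)^{1-c/c'}$, which is an arbitrarily small multiple of $p$. Together they give $G\gtrsim\min\{G_0,\rho\}$ in (T1) and (T2).

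*Second packing.* It remains to obtain the term $(\sqrt p/m)^{1/2}$ in (T2). Put $s=k/2$, $L=\lfloor d/k\rfloor$ and $r=\lceil(m/L^s)^{1/2}\rceil$. If $r>L$, this term is $O(1/d)$. It is then covered by the previous bound, since $\min(p/m,1/d)\le m^{-1/(k+1)}$.

Assume $r\le L$. For $l\le r$ let $a_l=x_l^1\cdots x_l^s$ and $b_l=\Theta_l(x^{s+1},\dots,x^k)$, where the entries of the $\Theta_l$ are independent symmetric signs times $L^{-s/2}$. For a small constant $\tau$ set

$$w=-\frac\tau r\sum_{l\le r}(a_l+b_l)^2,\qquad f=w-\log Ee^w.$$

Jensen's inequality gives $f\le2\tau$. Thus $f$ belongs to the model, and $\Delta=0$ for $q_0=1$.

Given $x$, the $b_l$ are independent with mean square $\prod_{i>s}(|x^i|^2/L)$. Therefore the average of $\|\sum_lb_l^2-r\|^2$ over the signs is at most $C(r+r^2/L)\le Cr$. Keep a set of sign patterns of density at least $3/4$ on which this quantity is $O(r)$, and pack it. This gives $\log M\ge crL^s$.

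In a difference $f-f'$, the term $\frac{2\tau}r\sum_la_l(b_l'-b_l)$ has norm of order $\tau/\sqrt r$. It is orthogonal to the remaining terms, which do not involve $x^1$. Those terms have norm $O(\tau/\sqrt r)$; for the normalizing constants, use $w,w'\le0$ and $Ee^w,Ee^{w'}\ge e^{-2\tau}$. Thus the mutual distances have order $\varepsilon=\tau/\sqrt r$. Since $m\varepsilon^2\le\tau^2rL^s$, (9) gives

$$G\gtrsim1/r\asymp\min\{1,(\sqrt p/m)^{1/2}\}.$$

This completes the proof of Theorem 1. ∎

## 4 Discussion

In the bounded Gaussian polynomial models studied here, a supplementary task can help greatly even when its irrelevant part has no model. For $n\gg p$ and a fixed small error, it removes the dimension from the target sample size in prediction. In density estimation it replaces $p$ by $\sqrt p$. This is a high-dimensional effect: once $m\ge p^{1+1/k}$, Theorem 1 allows a gain of only a constant factor, so asymptotics in fixed dimension cannot reveal it.

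Several questions remain open. For density estimation with $k\ge4$ we have determined exactly when the error vanishes, but the exponents in the upper and lower rates differ. Classification with $c^*>1/2$ is not covered. Finally, the dependence on $c^*$ has not been optimized, and we make no claim that the estimator can be computed efficiently.

## References

Bednorz, W., Martynek, R., & Meller, R. (2026). Operator-norm Sudakov minoration for Gaussian chaos of order two. arXiv:2609.23558.

Birgé, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 42*, 273–325.

Carbery, A., & Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters, 8*, 233–248.

Charikar, M., Steinhardt, J., & Valiant, G. (2017). Learning from untrusted data. *STOC*.

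Chen, Z., Compton, S., Kane, D., & Li, J. (2025). High-accuracy list-decodable mean estimation. arXiv:2511.17822.

De, A., & Servedio, R. A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., & Xie, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

Halko, N., Martinsson, P.-G., & Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review, 53*, 217–288.

Kaski, S., & Peltonen, J. (2007). Learning from relevant tasks only. *ECML* (pp. 608–615).

Kearns, M., & Li, M. (1993). Learning in the presence of malicious errors. *SIAM Journal on Computing, 22*, 807–837.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach spaces*. Springer.

Talagrand, M. (1992). Sudakov-type minoration for Gaussian chaos processes. *Israel Journal of Mathematics, 79*, 207–224.

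Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Yamazaki, K., & Kaski, S. (n.d.). *On asymptotic generalization error of asymmetric multitask learning*.
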